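\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\proof}{\noindent\emph{Proof. }}
\newcommand{\rs}{\textsc{RankSolve}}
\newcommand{\qa}{\textsc{QuAcq}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\BA}{\mathsf{BA}}
\newcommand{\Lin}{\mathsf{L}}
\newcommand{\RR}{\mathcal{R}}
\renewcommand{\emptyset}{\varnothing}

\title{Solving Tractable Constraint Networks with a Near-Linear Number of Partial Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a constraint network with $n$ variables and constraints of arity $r$ can take $\Omega(n^r)$ partial queries, even for Horn clauses. We show that solving the hidden network can be far cheaper. For every finite language on the tractable side of the CSP dichotomy, a deterministic polynomial-time algorithm finds a solution, or proves that none exists, with $O(n\log^2 n)$ partial queries. Every non-trivial language needs $\Omega(n)$. The same method gives a Helly theorem: over a tractable language with $d$ values, every unsatisfiable network has an unsatisfiable subnetwork of at most $(d+1)^2n$ constraints, whatever their arity. Both properties characterize the tractable side. Any other language defines relations for which both quantities exceed any given power of $n$.
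\end{abstract}

\section{Introduction}

A constraint solver is of little use to someone who can recognize a solution but cannot write a model. Constraint acquisition addresses this difficulty by building the model from examples that the user classifies \cite{conacq}. With complete examples only, exponentially many may be needed. Bessiere et al.\ \cite{quacq} let the system ask about assignments to subsets of the variables. Their algorithm \qa{} learns a network of $m$ constraints on $n$ variables with $O(m\log n+b)$ such \emph{partial queries}, where $b$ is the number of candidate constraints.

They point out that \qa{} needs no positive example to start, which suits problems that nobody has solved yet. The owner of such a problem may well want a solution more than a model. Bessiere, Coletta and Lazaar \cite{asksolve} took this view, and designed and tested strategies that stop at the first solution. How much can be saved has remained unclear. For constraints of arity $r$, both $m$ and $b$ can be of order $n^r$, whereas a solution is only $O(n)$ bits long.

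In this paper, we settle this question, up to logarithmic factors, for all tractable languages over finite domains. Here \emph{tractable} means having a weak near-unanimity polymorphism. By the theorem of Bulatov and Zhuk \cite{bulatov,zhuk20}, these languages are solvable in polynomial time and all others are NP-complete. Our algorithm, \rs, solves a hidden network over any such language with $O(n\log^2 n)$ partial queries. The arity and the domain size affect only the constant factor in this bound. The algorithm is deterministic, and it generates each query in polynomial time.

An algorithm of this kind must be able to declare a network unsatisfiable after seeing very few of its constraints. We prove that, over a tractable language with $d$ values, a minimal unsatisfiable network has at most $(d+1)^2n$ constraints. Linear bounds are classical for linear equations, 2-SAT and Horn clauses, for three different reasons. To our knowledge, no bound with an exponent independent of the language was known in general. We also prove a converse. Among classes of relations closed under primitive positive definitions, the tractable ones are exactly those with small unsatisfiable subnetworks, and exactly those that can be solved with few queries. No complexity assumption is involved.

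Section~\ref{sec:back} fixes the notation and Section~\ref{sec:versus} compares our results with earlier work. Section~\ref{sec:algo} presents and analyzes \rs. Section~\ref{sec:common} proves the algebraic theorem on which it rests. Section~\ref{sec:class} contains the Helly theorem, the lower bounds and the resulting classification. Section~\ref{sec:concl} lists open questions.

\section{Background}\label{sec:back}

We use the model of \cite{quacq}. There are $n$ variables $X_1,\dots,X_n$ over a finite domain $D$ of size $d$. A \emph{language} $\Gamma$ is a finite set of relations on $D$, of arity at most $r$. It is fixed in all asymptotic statements. A \emph{constraint} applies a relation of $\Gamma$ to a sequence of variables, possibly with repetitions. A \emph{network} $C$ is a set of constraints, $sol(C)\subseteq D^n$ is its set of solutions, and $C[Y]$ consists of its constraints whose variables all lie in $Y$.

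The algorithm knows a network $B$, the \emph{basis}. The user holds a \emph{target} $T\subseteq B$. A \emph{partial query} $ASK(e_Y)$ submits an assignment to a set $Y$ of variables, and the answer is \emph{yes} exactly when $e_Y$ satisfies $T[Y]$. An algorithm \emph{solves} networks over $\Gamma$ if, for every target, it returns a solution or correctly reports that there is none. Our upper bounds hold for every basis. Our lower bounds concern deterministic algorithms and the basis of all constraints over the language.

A \emph{polymorphism} of $\Gamma$ is an operation on $D$ that, applied coordinatewise, preserves each relation of $\Gamma$. An operation $w$ of arity at least two is a \emph{weak near-unanimity} operation (WNU) if
\[
w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).
\]
It is \emph{idempotent} if $w(x,\dots,x)=x$. A relation is \emph{pp-definable} from $\Gamma$ if it can be expressed from $\Gamma$ and equality by conjunction and existential quantification. A non-empty relation is pp-definable exactly when all polymorphisms of $\Gamma$ preserve it \cite{geiger}.

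We recall the reduction to the \emph{core}. Let $g$ be a unary polymorphism whose image $D'$ is as small as possible. Replacing $g$ by a power, we may assume that it is the identity on $D'$. The core $\Gamma'$ is the restriction of $\Gamma$ to $D'$. A satisfiable network has a solution with values in $D'$, and every unary polymorphism of $\Gamma'$ is a permutation. It follows that $\Gamma$ has a WNU polymorphism if and only if $\Gamma'$ has an idempotent one. For our upper bounds we use only values in $D'$, so we assume that $\Gamma$ itself has an idempotent WNU polymorphism $w$. A subset of $D^n$ is \emph{invariant} if $w$ preserves it. Solution sets are invariant. Since $w$ also preserves singletons, networks over $\Gamma$ with some variables fixed to given values can be solved in polynomial time \cite{bulatov,zhuk20}.

We track two features of a set $S\subseteq D^n$. A \emph{fork} of $S$ is a triple $(i,a,b)$ such that some $u,v\in S$ agree on the first $i-1$ coordinates and have $u_i=a$ and $v_i=b$. There are at most $nd^2$ forks. We allow $a=b$, so the forks determine the projections $\pr_iS$.

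A \emph{literal} is a pair $\ell=(i,P)$ with $P\subseteq D$, and $[\ell]_S=\{e\in S\mid e_i\in P\}$. We say that $\ell$ \emph{implies} $\ell'$ on $S$ if $[\ell]_S\subseteq[\ell']_S$, and that they are \emph{equivalent} on $S$ if the two sets are equal. When $S$ shrinks, forks can only disappear, implications can only appear, and classes of equivalent literals can only merge.

A \emph{ranking} of $S$ is a real-valued function $\rho$ on literals such that $\rho(\ell)=\rho(\ell')$ if and only if $\ell$ and $\ell'$ are equivalent on $S$. A set $S'\subseteq S$ \emph{respects} $\rho$ if $\rho(\ell)\le\rho(\ell')$ whenever $\ell$ implies $\ell'$ on $S'$. It is \emph{compatible} with $(S,\rho)$ if it respects $\rho$ and has the same forks as $S$.

\section{Solving versus Learning}\label{sec:versus}

Bessiere, Carbonnel and Katsirelos \cite{chain} bound the cost of learning a language from below by its \emph{non-redundancy}, and from above by its \emph{chain length} times $O(\log n)$. The two parameters are compared in \cite{separating}. Both are linear for languages with a Mal'tsev polymorphism, but tractability does not keep them small. For instance, different sets of negative clauses of length $r$ have different solutions, so learning Horn clauses takes at least $\binom nr$ queries. Asking only for satisfiability does not by itself remove this obstacle: for one-pass streaming algorithms, the space needed is governed by the non-redundancy of the core \cite{cores}. We show that interaction does remove it.

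Hidden networks are also studied in the trial and error model \cite{bei,ivanyos}, where each rejected assignment comes with information about a violated constraint. The general bounds of \cite{ivanyos} on the number of trials grow with the number of constraints. So does the cost of stopping \qa{} at its first solution. If the target contains all negative clauses of length $r$, badly chosen examples reveal them one by one. The examples therefore have to be chosen with care.

Several of our ingredients come from earlier work. Forks underlie the algorithms for Mal'tsev languages \cite{dalmau} and for languages with few subpowers \cite{few}. Reading a solution from an order on literals is how Aspvall, Plass and Tarjan solve 2-SAT \cite{apt}. The hypothesis of Lemma~\ref{lem:loop} is a form of Kozik's $pq$-consistency \cite{kozik}. Our derivation of it follows the weak Prague instances of Barto and Kozik \cite{robust}, and its use follows Brady's treatment of stable solutions \cite{brady}. These three works concern languages of bounded width, for which singleton arc consistency \cite{kozik} already gives unsatisfiable subnetworks of quadratic size. To handle all tractable languages we rely on Zhuk's theory of strong and linear subuniverses \cite{zhuk24}.

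\section{Constraint Solving with Partial Queries}\label{sec:algo}

\rs{} maintains a network $L$ of constraints implied by the target. It chooses each example so that \emph{any} candidate constraint rejecting it would destroy a fork of $sol(L)$ or contradict the current ranking. The first event can happen $O(n)$ times. A good choice of rankings limits the second to $O(n\log n)$ times.

\subsection{Description of \rs}

The rankings come from an \emph{ordering game} on the $N=n2^d$ literals. The game starts with a digraph that has no arc. The player announces a linear order. The opponent adds an arc $u\to v$ such that $v$ comes before $u$ and the digraph remains acyclic. The player then announces a new order, and so on. \rs{} uses the player's strategy from Proposition~\ref{prop:game}, and supplies the opponent's moves from the constraints it discovers.

\begin{algorithm}[htb]
\SetKwInOut{Input}{In}\SetKwInOut{Output}{Out}
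\Input{A basis $B$}
\Output{A solution of the target, or ``no solution''}
$L\gets\emptyset$; start the ordering game\;
\While{$sol(L)\neq\emptyset$}{
 let $S$ denote the current set $sol(L)$\;
 \ForEach{literal $\ell$}{
  $\rep(\ell)\gets$ the first literal in the announced order that is equivalent to $\ell$ on $S$\;
  $\rho(\ell)\gets$ the position of $\rep(\ell)$ in that order\;}
 $K\gets\{c\in B\mid sol(L\cup\{c\})\text{ is compatible with }(S,\rho)\}$\label{l:K}\;
 $e\gets$ a solution of $L\cup K$\label{l:e}\;
 \lIf{$ASK(e)=yes$}{\Return $e$}
 $Y\gets\texttt{FindScope}(e)$; ask all assignments in $D^Y$\label{l:scope}\;
 add to $L$ every $c\in B[Y]$ that accepts all the positive ones\label{l:add}\;
 \If{no classes of literals have merged and $sol(L)$ does not respect $\rho$}{
  pick $\ell$ implying $\ell'$ on $sol(L)$ with $\rho(\ell)>\rho(\ell')$\;
  play the arc $\rep(\ell)\to\rep(\ell')$\label{l:arc}\;}
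}
\Return ``no solution''\;
\caption{\rs}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} first turns the announced order into a ranking of $S=sol(L)$. The set $S$ is never listed. Line~\ref{l:K} collects the candidate constraints whose discovery would bring no progress, and line~\ref{l:e} satisfies all of them, whether or not they belong to the target. If the example is rejected, line~\ref{l:scope} calls the function \texttt{FindScope} of \cite{quacq}. It returns, in $O(r\log n)$ queries, the set $Y$ of variables of a target constraint violated by $e$. At most $d^r$ further queries determine the solutions of $T[Y]$.

\subsection{Illustration example}

Take three Boolean variables and $L=\emptyset$. Write $x_i$ and $\bar x_i$ for the literals $(i,\{1\})$ and $(i,\{0\})$, and suppose that the ranking is
\[
\mathit{false}<\bar x_1<\bar x_2<x_3<\bar x_3<x_2<x_1<\mathit{true}.
\]
Let $B$ consist of the twelve clauses on two distinct variables. None of them destroys a fork. Six respect the ranking:
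\[
K=\{x_1\vee x_2,\ x_1\vee\bar x_2,\ x_1\vee x_3,\ x_1\vee\bar x_3,\ x_2\vee x_3,\ x_2\vee\bar x_3\}.
\]
The algorithm may ask $e=(1,1,0)$. If the user rejects it because of $\bar x_1\vee x_3$, then $x_1$ now implies $x_3$, against the ranking, and an arc is played.

If $B$ consists of linear equations, each non-trivial equation destroys a fork at its last variable. If $B$ consists of Horn clauses, the clause $\bar x_1\vee\bar x_2\vee\bar x_3$ destroys no fork and creates no implication. It is put in $K$, so it is satisfied without any query about it.

\subsection{Theoretical analysis}

The main difficulty is to show that line~\ref{l:e} succeeds. Each constraint of $K$ was tested on its own, yet all must hold together. The following theorem, proved in Section~\ref{sec:common}, guarantees this.

\begin{theorem}[Common solution]\label{th:common}
Let $S\subseteq D^n$ be a non-empty invariant set and $\rho$ a ranking of $S$. Some $s\in S$ belongs to every invariant subset of $S$ that is compatible with $(S,\rho)$.
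\end{theorem}

\begin{proposition}[Soundness]\label{prop:sound}
Line~\ref{l:e} always finds a solution, and any answer returned by \rs{} is correct.
\end{proposition}

\proof
Theorem~\ref{th:common} applies to the sets $sol(L\cup\{c\})$ for $c\in K$, which gives the first claim. An assignment is returned only after the user accepts it. Every solution of $T$ restricts to a positive assignment on $Y$, so it satisfies the constraints added in line~\ref{l:add}. Hence $sol(T)\subseteq sol(L)$ throughout, and the answer ``no solution'' is also correct.
\qed

The next proof uses a cutting-plane method as a learner, an idea of Maass and Tur\'an \cite{maass}.

\begin{proposition}\label{prop:game}
The player has a deterministic polynomial-time strategy against which at most $O(N\log N)$ arcs can be played.
\end{proposition}

\proof
Given a separation oracle for a convex set in $[0,1]^N$ that contains a ball of radius $\varepsilon$, Vaidya's deterministic algorithm \cite{vaidya} finds a point of the set in polynomial time with $O(N\log(N/\varepsilon))$ oracle calls. The player runs this algorithm. When it queries a point $z$, the player announces the literals in non-decreasing order of their coordinates in $z$. An arc $u\to v$ has $z_v\le z_u$, and the player answers the oracle call with the inequality $y_v-y_u\ge z_v-z_u$.

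Consider any finite play, and the set of all $y\in[0,1]^N$ with $y_v-y_u\ge 1/(3N)$ for every arc played. All the answers are valid for a separation oracle of this set. Since the digraph is acyclic, it has a topological order. Give the $j$th literal in that order the coordinate $(j-\frac12)/N$. The ball of radius $1/(3N)$ around the resulting point lies in the set, and the bound follows.
\qed

\begin{proposition}[Termination]\label{prop:term}
\rs{} stops after $O(n\log n)$ iterations.
\end{proposition}

\proof
We first check that line~\ref{l:arc} plays legal moves. The new arc goes against the announced order. All arcs played so far, including the new one, are implications on the updated set $sol(L)$. A cycle through the new arc would make $\ell$ and $\ell'$ equivalent on that set. They are not equivalent on $S$ and no classes have merged, so there is no such cycle.

Now consider an iteration in which $e$ is rejected, and let $c\in T[Y]$ be violated by $e$. Then $c\notin K$, and line~\ref{l:add} adds $c$ to $L$. So the updated set $sol(L)$ lacks a fork of $S$ or does not respect $\rho$. The iteration therefore destroys a fork, merges two classes, or plays an arc. These events occur at most $nd^2$, $N$ and $O(N\log N)$ times respectively.
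\qed

\begin{theorem}[Complexity]\label{th:complexity}
Let $\Gamma$ be a language with a WNU polymorphism. \rs{} solves networks over $\Gamma$ in polynomial time with $O(n\log^2n)$ partial queries.
\end{theorem}

\proof
An iteration asks $O(r\log n+d^r)$ queries, so Propositions~\ref{prop:sound} and~\ref{prop:term} give correctness and the query bound. To test a fork $(i,a,b)$, we solve two copies of a network that share their first $i-1$ variables, with the two copies of $X_i$ fixed to $a$ and $b$. To test an implication, we solve the network at most $d^2$ times with two variables fixed. There are $O(n^r)$ constraints in $B$. An iteration thus makes polynomially many calls to a polynomial-time solver.
\qed

If the user names a violated constraint with each rejection, lines~\ref{l:scope} and~\ref{l:add} reduce to adding it to $L$. Then $O(n\log n)$ queries suffice, with a constant that depends only on $d$. This query bound holds even when $B$ contains all invariant constraints of all arities.

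\section{Existence of a Common Solution}\label{sec:common}

We prove Theorem~\ref{th:common} through five lemmas. Lemmas~\ref{lem:ba} and~\ref{lem:step} extract what we need from Zhuk's theory. Lemma~\ref{lem:rect} is the key step. Lemmas~\ref{lem:tree} and~\ref{lem:loop} use it to produce a tuple that satisfies all binary projections of the compatible sets. A second use of Lemma~\ref{lem:rect}, together with the forks, shows that this tuple lies in the sets themselves.

\subsection{Stable sets}

We first replace $w$ by an operation composed from it. Invariant sets remain invariant, so nothing is lost. An operation is \emph{cyclic} if rotating its arguments does not change it. Cyclic operations are WNUs. Fix a prime $q>d$. Every idempotent WNU on $D$ generates a cyclic operation of arity $q$ \cite{cyclic}. It also generates a \emph{special} WNU \cite{mm}, that is, an idempotent WNU $w'$ with $w'(x,\dots,x,w'(x,\dots,x,y))=w'(x,\dots,x,y)$.

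Among the $q$-ary cyclic operations generated by $w$, choose one that generates an inclusion-minimal clone, as in \cite{minimal}. From now on $w$ is a special WNU in this clone, of arity $m$. By minimality, every $q$-ary cyclic operation generated by $w$ generates $w$ in turn.

An \emph{algebra} is a quotient of a subalgebra of a finite power of $(D;w)$. A \emph{subuniverse} is a subset closed under $w$. For non-empty subuniverses $W'\subsetneq W$ of an algebra $E$, Zhuk \cite[Section~2.2]{zhuk24} defines \emph{steps} from $W$ to $W'$ of five types: $\BA$, $\mathsf C$, $\mathsf S$, $\mathsf{PC}$ and $\Lin$. We call a set \emph{stable} in $E$ if it is reached from $E$ by a possibly empty chain of steps. This is his relation $\lll$. An element $a$ is stable if $\{a\}$ is. We need to look inside only two of the types.

\begin{itemize}
\item There is a step of type $\BA$ from $W$ to $W'$ exactly when $W'$ is \emph{binary absorbing} in $W$: some binary term $f$ satisfies $f(W,W')\cup f(W',W)\subseteq W'$.
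\item In a step of type $\Lin$, we have $W'=\pi^{-1}(0)$ for a homomorphism $\pi$ from $W$ to a vector space $\mathbb Z_p^k$. Here $p$ is prime, $m\equiv1\pmod p$, and $w$ acts on $\mathbb Z_p^k$ as the sum of its arguments.
\end{itemize}

The second item follows from Zhuk's definition of a linear congruence. That definition makes $W'$ a fiber of a homomorphism to $\mathbb Z_p^k$, on which $w$ preserves the relation $x_1-x_2=x_3-x_4$. Thus $w=\sum_i\alpha_ix_i$ there, for linear maps $\alpha_i$. The WNU identities make them all equal to one map $\alpha$. Idempotence gives $m\alpha=\mathrm{id}$, and being special gives $\alpha^2=\alpha$. So $\alpha=\mathrm{id}$, and a translation moves the fiber to $0$.

We use the following results of \cite[Section~2.3]{zhuk24}. They are the ubiquity lemma, the propagation lemma, and the lemma and theorem on intersections.

\begin{description}
\item[(S1)] A stable set with more than one element properly contains a stable set. Hence every stable set contains a stable element.
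\item[(S2)] Under a surjective homomorphism, images and preimages of stable sets are stable, and the preimage of a step is a step of the same type.
\item[(S3)] A non-empty intersection of stable sets is stable.
\item[(S4)] Let $W_1,\dots,W_k$ be stable in $E$, with $k\ge2$, and take a step from each $W_i$ to a set $W_i'$. Suppose that $\bigcap_iW_i'$ is empty, but becomes non-empty when any one $W_j'$ is replaced by $W_j$. Then all these steps have the same type, and either that type is $\BA$ or $\Lin$, or $k=2$.
\end{description}

The next fact is known \cite{minimal}. We include its short proof.

\begin{lemma}\label{lem:ba}
Non-empty binary absorbing subuniverses $M_1,\dots,M_k$ of an algebra $E$ have a common element.
\end{lemma}

\proof
Let $M$ be binary absorbing with term $f$. The term $f(x_1,f(x_2,\dots,f(x_{q-1},x_q)\dots))$ takes a value in $M$ as soon as one argument is in $M$. Applying a cyclic term to its $q$ rotations gives a cyclic term with the same property. This term generates $w$. Hence every binary term $h$ is a projection or satisfies $h(M,E)\cup h(E,M)\subseteq M$.

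By induction, take $a\in M_1\cap\dots\cap M_{k-1}$. We may assume $M_k\ne E$, so the term $h$ for $M_k$ is not a projection. For any $b\in M_k$, the element $h(a,b)$ lies in every $M_i$.
\qed

\begin{lemma}\label{lem:step}
Let $W,U_1,\dots,U_k$ be stable in $E$, with a common element. Take a step from $W$ to $W'$ whose type is not $\Lin$. If its type is $\BA$, or if each $U_i$ meets $W'$, then $\bigcap_iU_i$ meets $W'$.
\end{lemma}

\proof
Suppose not, and fix a chain of steps for each $U_i$. As long as $W'\cap\bigcap_iU_i$ stays empty, replace some $U_i$ by its predecessor $U_i^-$ in its chain. Discard the sets equal to $E$. At least one set remains. When no replacement is possible, (S4) applies to the step from $W$ to $W'$ and the steps from $U_i^-$ to $U_i$.

If their common type is not $\BA$, then only one $U_i$ remains. It misses $W'$, contrary to the hypothesis. If the type is $\BA$, then $W'$ and the $U_i$ cut out non-empty binary absorbing subuniverses of $W\cap\bigcap_iU_i^-$ with no common element. This contradicts Lemma~\ref{lem:ba}.
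\qed

\subsection{Rectangular closures}

A \emph{subdirect relation} between algebras $E$ and $F$ is a subuniverse $R$ of $E\times F$ that projects onto both factors. We compose relations from left to right, and write $U+R$ for the set of $R$-neighbors of elements of $U$. The sequence $R_0=R$, $R_{t+1}=R_tR_t^{-1}R_t$ increases to a subdirect relation $\widehat R$, the \emph{rectangular closure} of $R$. It consists of the pairs connected in the bipartite graph of $R$. The next lemma is in the spirit of the parallelogram property of crucial constraints \cite{zhuk24}.

\begin{lemma}\label{lem:rect}
Let $R$ be a subdirect relation between $E$ and $F$. Let $U_1,\dots,U_k$ be stable in $E$, with $k\geq 1$ and intersection $U$, and let $V$ be stable in $F$. If $R$ meets every $U_i\times V$ and $\widehat R$ meets $U\times V$, then $R$ meets $U\times V$.
\end{lemma}

\proof
Every $R_t$ meets every $U_i\times V$. By downward induction on $t$, it is enough to treat the case where $RR^{-1}R$ meets $U\times V$. Consider the algebra
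\[
Z=\{(x,y,z)\mid (x,y)\in R,\ (y,z)\in R^{-1}R\}.
\]
It contains $(x,y,y)$ for every $(x,y)\in R$, so its three coordinate projections are surjective. Let $F=V_0,V_1,\dots,V_h=V$ be a chain of steps. We show by induction on $j$ that $Z$ meets $U\times V_j\times V$. For $j=0$ this is our assumption, and for $j=h$ it gives the lemma. Suppose it holds for some $j<h$.

Assume first that the step from $V_j$ to $V_{j+1}$ has a type other than $\Lin$. By (S2), passing from $y\in V_j$ to $y\in V_{j+1}$ is a step of that type in $Z$, and the conditions $x\in U_i$ and $z\in V$ define stable subsets of $Z$. Each of these subsets contains a triple with $y\in V_{j+1}$, namely $(x,v,v)$ for some $(x,v)\in R\cap(U_i\times V)$. Lemma~\ref{lem:step} gives the claim for $j+1$.

Assume now that the type is $\Lin$, so $V_{j+1}=\pi^{-1}(0)$ for a homomorphism $\pi$ from $V_j$ to a vector space over $\mathbb Z_p$. Let $Z_j$ be the set of triples of $Z$ with $y\in V_j$. By (S2), $W=\pr_{1,3}Z_j$ is stable in $\pr_{1,3}Z$. For $a=(x,z)\in W$, put
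\[
\Lambda(a)=\{\pi(y)\mid(x,y,z)\in Z_j\}.
\]
By idempotence, this set is closed under sums of $m$ elements. As $m\equiv 1\pmod p$ and $m>p$, it is closed under $\lambda_1-\lambda_2+\lambda_3$. It is therefore a coset of a subspace $H(a)$. Moreover, $\Lambda(w(a_1,\dots,a_m))$ contains $\Lambda(a_1)+\dots+\Lambda(a_m)$, so
\[
H(w(a_1,\dots,a_m))\supseteq H(a_1)+\dots+H(a_m).
\]
Hence one of the subspaces $H(a)$ contains all the others. The set $M$ of those $a$ that attain it is a subuniverse, and it is binary absorbing in $W$ with the term $w(x,\dots,x,y)$. By Lemma~\ref{lem:step}, every stable element of $\pr_{1,3}Z$ that lies in $W$ lies in $M$.

By the induction hypothesis and (S1)--(S3), there is a stable element $(u,y,v)$ of $Z$ in $U\times V_j\times V$. Then $(u,v)$ is stable in $\pr_{1,3}Z$, so $(u,v)\in M$. Choose a common $R$-neighbor $x$ of $y$ and $v$. Both $(x,y,v)$ and $(x,v,v)$ lie in $Z_j$, and $\pi(v)=0$. Thus
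\[
\pi(y)\in H(x,v)\subseteq H(u,v).
\]
Since $\pi(y)\in\Lambda(u,v)$, we get $0\in\Lambda(u,v)$. This gives a triple of $Z$ in $U\times V_{j+1}\times V$.
\qed

\subsection{Trees and loops}

Let $\RR$ be a set of subdirect relations between an algebra $S$ and itself, closed under composition and inverse. We call $\RR$ \emph{balanced} if, for all $P,Q\in\RR$, the relation $(PQ)^jP$ is reflexive for some $j\ge0$. Taking $Q=P^{-1}$ shows that $\widehat P$ is then reflexive for every $P\in\RR$.

A \emph{pattern} is a finite tree whose edges are oriented and labeled by subdirect relations on $S$. A \emph{realization} maps the nodes to $S$ so that each edge is sent into its label. The realizations form an algebra, which projects onto $S$ at every node.

\begin{lemma}\label{lem:tree}
Let $\RR$ be balanced, and take a pattern with labels in $\RR$. Attach to each node $v$ a stable set $W_v\subseteq S$, and suppose that these sets have a common element. If for every two nodes $u,v$ some realization sends $u$ into $W_u$ and $v$ into $W_v$, then some realization sends every node $v$ into $W_v$.
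\end{lemma}

\proof
We prove by induction on $|I|$ that the requirements at any set $I$ of nodes can be met together. This is clear for $|I|\le 2$, so let $|I|\ge3$. Replace every label by its rectangular closure. All labels are now reflexive, so a constant map meets all requirements. We restore the labels one at a time, and show that the requirements at $I$ can still be met.

Let $R$ be the label to be restored. Deleting its edge leaves two patterns, with their current labels. Let $E$ and $F$ be their algebras of realizations, named so that the side of $E$ has at least two nodes of $I$. Let $R'\subseteq E\times F$ consist of the pairs whose values on the deleted edge satisfy $R$. This relation is subdirect, and $\widehat{R'}$ consists of the pairs whose values satisfy $\widehat R$.

Each node of $I$ on the side of $E$ defines a stable set $U_i\subseteq E$. The nodes of $I$ on the other side together define a stable set $V\subseteq F$. Before the restoration, all requirements at $I$ could be met, so $\widehat{R'}$ meets $(\bigcap_iU_i)\times V$. Each set $U_i\times V$ involves a proper subset of $I$, so $R'$ meets it by the induction hypothesis. Lemma~\ref{lem:rect} shows that $R'$ meets $(\bigcap_iU_i)\times V$.
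\qed

\begin{lemma}\label{lem:loop}
If $\RR$ is balanced, then $S$ has a stable element $s$ such that $(s,s)\in R$ for every $R\in\RR$.
\end{lemma}

\proof
Call a stable set $W$ \emph{supported} if $W\subseteq W+R$ for all $R\in\RR$. The set $S$ is supported. Let $W$ be a minimal supported set. It suffices to show that $|W|=1$, so suppose otherwise.

For a stable set $C\subseteq W$, put $C\oplus R=(C+R)\cap W$. This set is non-empty because $W$ is supported and $\RR$ is closed under inverse. It is stable by (S2) and (S3). Form the digraph whose vertices are the stable sets $C\subsetneq W$, with an arc from $C$ to $C\oplus R$ whenever $C\oplus R\ne W$. It has a vertex by (S1). Choose $C$ in a strongly connected component that no arc leaves.

We claim that every $P\in\RR$ meets $C\times C$. This is clear if $C\oplus P$ is $W$ or $C$. Otherwise there are $Q_1,\dots,Q_t\in\RR$ with
\[
C\oplus P\oplus Q_1\oplus\dots\oplus Q_t=C.
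\]
Choose $j$ such that $(PQ_1\cdots Q_t)^jP$ is reflexive, and consider the path labeled by the successive factors of this product. Attach $C$ to its two ends and $W$ to its other nodes. The requirements at the two ends can be met together by reflexivity. Any other two can be met together because $W$ is supported. By Lemma~\ref{lem:tree}, one realization meets them all. Its last value lies in $C$, and by the displayed equation also in $C\oplus P$. This proves the claim.

Now take any rooted pattern $\tau$ with labels in $\RR$, and attach $C$ to every node. The composition along any path of $\tau$ belongs to $\RR$, so it meets $C\times C$. By Lemma~\ref{lem:tree}, $\tau$ has a realization inside $C$. The set $C_\tau$ of root values of such realizations is stable by (S2) and (S3). Joining two patterns at their roots intersects the corresponding sets, so some $C_\tau$ is contained in all the others. For $R\in\RR$, add an edge labeled $R$ from the root of this $\tau$ to a new root. The resulting pattern shows that $C_\tau\subseteq C_\tau+R$. Hence $C_\tau$ is supported. As $C_\tau\subseteq C\subsetneq W$, this contradicts the choice of $W$.
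\qed

\noindent\emph{Proof of Theorem~\ref{th:common}. }
We may assume that a compatible invariant set exists. For each such set $S'$ and all indices $i,j$, define
\[
G=\{(u,v)\in S^2\mid (u_i,v_j)\in\pr_{i,j}S'\}.
\]
This relation is subdirect because $S'$ and $S$ have the same unary projections. Exchanging $i$ and $j$ inverts it. Let $\RR$ be the set of all compositions of these generators. We first show that $\RR$ is balanced.

We regard $\rho$ as an injective function on the sets $[\ell]_S$. Take a generator $G$ as above and a non-empty set $U\subseteq S$. Put $\ell_1=(i,\pr_iU)$ and $\ell_2=(j,\pr_iU+\pr_{i,j}S')$. Then $U+G=[\ell_2]_S$. Suppose that $U=[\ell]_S$. On $S'$, the literal $\ell$ implies $\ell_1$, and $\ell_1$ implies $\ell_2$. Since $S'$ respects $\rho$,
\[
\rho(U)\le\rho(\ell_1)\le\rho(U+G).
\]
If equality holds throughout, then $U=[\ell_1]_S=[\ell_2]_S$. Given $(u,v)\in G$, choose $e\in S'$ with $e_i=u_i$ and $e_j=v_j$. Each of $u$ and $v$ is in $U$ exactly when $e$ is. So, in the case of equality,
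\begin{equation}\label{eq:tight}
u\in U\iff v\in U\qquad\text{for all }(u,v)\in G.
\end{equation}

Let $P,Q\in\RR$ and $a\in S$. For $k\ge1$, the sets $\{a\}+(PQ)^k$ are non-empty, have the form $[\ell]_S$, and have non-decreasing ranks. They are thus eventually equal to one set $U$. The rank of $U$ is then unchanged by each generator occurring in $P$ or $Q$, so (\ref{eq:tight}) holds for all these generators. It follows that $a\in U$ and $U+P=U$. Hence $(a,a)\in(PQ)^kP$ for all large $k$. As $S$ is finite, $\RR$ is balanced.

Lemma~\ref{lem:loop} now gives a stable element $s$ of $S$ such that $(s_i,s_j)\in\pr_{i,j}S'$ for all $i,j$ and all compatible invariant sets $S'$. By (S2), $s_i$ is stable in $\pr_iS=\pr_iS'$. Fix $S'$. We prove by induction on $k$ that some tuple of $S'$ agrees with $s$ on the first $k$ coordinates. This is clear for $k=1$.

Let $k\ge2$, and let $t\in S'$ agree with $s$ on the first $k-1$ coordinates. Then $(k,t_k,s_k)$ is a fork of $S$, and therefore of $S'$. View $R=\pr_{1,\dots,k}S'$ as a subdirect relation between $E=\pr_{1,\dots,k-1}S'$ and $F=\pr_kS'$. The tuple $t$ and the two tuples witnessing the fork show that
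\[
((s_1,\dots,s_{k-1}),s_k)\in RR^{-1}R.
\]
For $i<k$, let $U_i=\{x\in E\mid x_i=s_i\}$, and let $V=\{s_k\}$. These sets are stable, and $R$ meets each $U_i\times V$ because $(s_i,s_k)\in\pr_{i,k}S'$. By Lemma~\ref{lem:rect}, $(s_1,\dots,s_k)\in R$. For $k=n$ we obtain $s\in S'$.
\qed

\section{Classifying Languages}\label{sec:class}

An unsatisfiable network is \emph{minimal} if removing any constraint makes it satisfiable. We state the classification first, and prove it after four lemmas.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a language over a domain of size $d$.
\begin{itemize}
\item[(i)] Suppose that $\Gamma$ has a WNU polymorphism. Over $\Gamma$, and over every language pp-definable from it, minimal unsatisfiable networks have at most $(d+1)^2n$ constraints, and networks can be solved in polynomial time with $O(n\log^2n)$ partial queries.
\item[(ii)] Suppose that $\Gamma$ has no WNU polymorphism. For every $k$, some language pp-definable from $\Gamma$ has minimal unsatisfiable networks with $\Omega(n^k)$ constraints. Solving networks over it requires $\Omega(n^k)$ partial queries, even with unlimited time and a target known to be satisfiable.
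\item[(iii)] Solving networks over $\Gamma$ requires $\Omega(n)$ partial queries, unless there is a value $a$ such that every non-empty relation of $\Gamma$ contains $(a,\dots,a)$.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:helly} is the Helly theorem. Lemmas~\ref{lem:adv}, \ref{lem:hard} and~\ref{lem:lin} give the lower bounds.

\begin{lemma}\label{lem:helly}
Let $R_1,\dots,R_h\subseteq D^n$ be preserved by a common idempotent WNU. If their intersection is empty, then at most $(d+1)^2n$ of them already have an empty intersection.
\end{lemma}

\proof
Encode $e\in D^n$ by the 0/1 vector with a one in position $(i,e_i)$ for each $i$. Let $\dim S$ be the dimension of the convex hull of the encoded tuples of $S$. For non-empty $S$, let $\Phi(S)$ be the number of forks of $S$ plus $2\dim S$, and put $\Phi(\emptyset)=0$. This function is monotone, and $\Phi(D^n)=nd^2+2n(d-1)\le(d+1)^2n$. It suffices to show the following for every non-empty invariant set $S$: for some $t\ge1$, intersecting $S$ with at most $t$ of the $R_i$ lowers $\Phi$ by at least $t$.

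If some $S_i=S\cap R_i$ has fewer forks or a smaller dimension than $S$, take $t=1$. Otherwise the convex hulls $P_i$ of the sets $S_i$ all have the same affine hull $H$ as $S$.

We claim that the relative interiors of the $P_i$ have no common point. Suppose that $\mu$ is one. Give a literal $(j,P)$ the weight $\sum_{a\in P}\mu_{j,a}$. Literals equivalent on $S$ have equal weights. Ordering their classes by weight, with ties broken arbitrarily, gives a ranking $\rho$ of $S$. If $\ell$ implies $\ell'$ on $S_i$, the weight of $\ell'$ minus that of $\ell$ is the value at $\mu$ of a linear function that is non-negative on $P_i$. This function is positive at $\mu$ or vanishes on $H$. In the latter case $\ell$ and $\ell'$ are equivalent on $S$. Thus every $S_i$ is compatible with $(S,\rho)$, and Theorem~\ref{th:common} gives a point in all the $R_i$. This contradiction proves the claim.

In particular $\dim S\ge1$. Describe the relative interior of each $P_i$ by strict inequalities $f>0$, where the $f$ are non-constant affine functions on $H$. Together these inequalities are infeasible. By Motzkin's transposition theorem, some non-trivial non-negative combination of the functions is a non-positive constant. Its coefficients lie in the cone of non-negative dependencies among the linear parts. Decomposing it into extreme rays of this cone, we find such a combination whose support $f_1,\dots,f_t$ has minimally dependent linear parts. These have rank $t-1$, so $2\le t\le\dim S+1$.

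Intersect $S$ with the at most $t$ sets $R_i$ that supply $f_1,\dots,f_t$. On the result all $f_j$ are non-negative, so they all vanish. If the result is non-empty, the dimension falls by at least $t-1$, and $\Phi$ by at least $2(t-1)\ge t$. If it is empty, $\Phi$ falls by $\Phi(S)\ge1+2\dim S\ge t$.
\qed

\begin{lemma}\label{lem:adv}
If a language has a minimal unsatisfiable network $C$ with $n$ variables and $h\geq 2$ constraints, then solving its satisfiable networks on $n$ variables requires at least $h-1$ partial queries.
\end{lemma}

\proof
Consider the $h$ satisfiable targets $C\setminus\{c\}$. No two have a common solution. Answer every query according to $C$. The answer is wrong for $C\setminus\{c\}$ only if $c$ is the unique constraint of $C$ that the query violates. Each query thus excludes at most one target. After $h-2$ queries two remain, and no output suits both.
\qed

\begin{lemma}\label{lem:hard}
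If $\Gamma$ has no WNU polymorphism, then for every $k$ some language pp-definable from $\Gamma$ has minimal unsatisfiable networks with $\Omega(n^k)$ constraints.
\end{lemma}

\proof
We begin with Boolean variables $y_{i,j}$, for $1\le i\le k$ and $0\le j\le t$. Require $y_{i,0}=0$ and $y_{i,t}=1$. For each $(j_1,\dots,j_k)\in\{1,\dots,t\}^k$, add the clause forbidding that $(y_{i,j_i-1},y_{i,j_i})=(0,1)$ for all $i$. The network is unsatisfiable, since every row must switch from $0$ to $1$. If one clause is removed, we get a solution by letting row $i$ switch only at $j_i$. Every unsatisfiable subnetwork therefore contains all $t^k$ clauses.

We transfer this network to $\Gamma$. Let $g$, $D'$ and $\Gamma'$ be as in Section~\ref{sec:back}. Since $\Gamma'$ has no idempotent WNU polymorphism, there are a set $E\subseteq D'$ and a surjection $\pi:E\to\{0,1\}$ such that every idempotent polymorphism of $\Gamma'$ preserves $E$ and acts through $\pi$ as a projection \cite{bj,mm}. Let the tuple $\delta$ list $D'$. For each of the three Boolean relations $Q$ used above, let $Q^*$ be the closure under the polymorphisms of $\Gamma$ of
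\[
\{(a,\delta)\mid a\text{ is a tuple over }E,\ \pi(a)\in Q\}.
\]
It is pp-definable from $\Gamma$. For a non-empty network $C$ over these Boolean relations, obtain $C^*$ by replacing each $Q$ with $Q^*$. The last $|D'|$ positions of every constraint are filled with the same new variables. We show that $C^*$ is satisfiable if and only if $C$ is, which proves the lemma.

A solution of $C$ lifts through $\pi$ to a solution of $C^*$. Conversely, take a solution of $C^*$ and apply $g$, so that its values lie in $D'$. The new variables hold $h(\delta)$ for a unary polymorphism $h$ of $\Gamma$, which must permute $D'$. Applying a power of $h$, we may assume that they hold $\delta$. The tuple of any constraint $Q^*$ is then the image of generating tuples under a polymorphism $f$ with $f(x,\dots,x)=x$ on $D'$. It is also their image under $g\circ f$, which restricts to an idempotent polymorphism of $\Gamma'$. Its first part therefore lies over $E$, and $\pi$ maps it into $Q$. This gives a solution of $C$.
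\qed

\begin{lemma}\label{lem:lin}
If the core of $\Gamma$ has $d'\ge2$ values, then solving networks over $\Gamma$ requires at least $(n-d')\log_2d'$ partial queries.
\end{lemma}

\proof
For an assignment $\sigma$ with image $D'$, let $T_\sigma$ consist of all constraints that $\sigma$ satisfies. Let $e$ be a solution of $T_\sigma$. Choose for each $a\in D'$ a variable to which $\sigma$ gives the value $a$, and send $a$ to the value of that variable in $g\circ e$. This map is a unary polymorphism of the core, hence a permutation. It remains one if we change the variable chosen for a single $a$. So $g\circ e$ induces the same partition of the variables as $\sigma$. There are at least $(d')^{n-d'}$ such partitions, and they require distinct outputs. Each query has only two possible answers.
\qed

\noindent\emph{Proof of Theorem~\ref{th:main}. }
A language pp-definable from $\Gamma$ inherits its polymorphisms. Part (i) thus follows from Theorem~\ref{th:complexity} and from Lemma~\ref{lem:helly}, applied over the core to the solution sets of the individual constraints. Part (ii) follows from Lemmas~\ref{lem:adv} and~\ref{lem:hard}. The exception in part (iii) says exactly that the core has one value, so this part is Lemma~\ref{lem:lin}.
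\qed

\section{Conclusion}\label{sec:concl}

We have shown that a hidden network over any tractable finite language can be solved with $O(n\log^2n)$ partial queries generated in polynomial time, although learning it may take $\Omega(n^r)$. The reason is that all constraints which preserve the forks and a ranking of the literals have a common solution. The same fact bounds minimal unsatisfiable networks linearly, and this bound characterizes the tractable side of the dichotomy once pp-definable relations are included.

Two questions remain. The first is to close the gap between $\Omega(n)$ and $O(n\log^2n)$. The second concerns individual NP-complete languages, since Theorem~\ref{th:main}(ii) is about the relations they define. The passage to definable relations is necessary: the constraints of 1-in-3-SAT are linear equations, so its minimal unsatisfiable networks have at most $n+1$ of them. We do not know whether the lower bound of Lemma~\ref{lem:adv} is tight up to logarithmic factors for every non-trivial language.

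\end{document}
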